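\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\Real}{\mathbb R}
\newcommand{\Esp}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\as}{{a^\star}}
\newcommand{\muhat}{\hat\mu}
\newcommand{\mut}{\tilde\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\chor}{c^{\mathrm{hor}}_\kappa}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SST}{\textup{\texttt{SST}}}
\newcommand{\OT}{\textup{\texttt{OT}}}
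\newcommand{\Plan}{\textup{\texttt{Plan}}}

\title{Optimal Unforced Strategies for Structured Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian multi-armed bandits whose vector of means lies in a known set, and \emph{unforced} strategies, which only pull arms that may still be optimal, up to $o(\log T)$ exceptions. Such strategies attain the Graves--Lai bound on the unimodal structure \citep{saber2020}, but can be far from it on others. We determine the best regret they can achieve, for every regular structure, every configuration and every confidence level $t^{-\kappa}$ with $\kappa\ge1$. The optimal coefficient of $\log T$ is the least expected cost of a self-similar random trajectory of a fictitious-play dynamics. We prove the lower bound and give one strategy that matches it at all configurations. We also solve the problem for a known horizon, where the constant is given by an ordering program. Several consequences follow. With two modes instead of one, the absence of forcing can cost a factor linear in the number of arms, yet it costs nothing if the horizon is known. On some structures, unforced strategies attain the Graves--Lai bound only if their allocation never converges. Deciding whether forcing can be avoided is NP-hard.
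\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit \citep{thompson1933,robbins1952}, a learner faces a set $\cA$ of $K\ge2$ arms. At each time $t\ge1$ it selects an arm $a_t$, using its past observations and possibly private randomness. It then observes a Gaussian reward with variance $1$ and unknown mean $\mu_{a_t}$. The vector $\mu=(\mu_a)_{a\in\cA}$ is the \emph{configuration}, and performance is measured by the \emph{regret}
\[
R(\mu,T)=\Esp_\mu\Big[\sum_{t=1}^T(\mu^\star-\mu_{a_t})\Big],\qquad \mu^\star=\max_{a\in\cA}\mu_a .
\]
For unrelated arms, \citet{lai1985} found the optimal coefficient of $\log T$ in the regret. Simple index strategies such as KL-UCB \citep{cappe2013} and IMED \citep{honda2015} are built around this bound.

\paragraph{Structured configurations.}
When $\mu$ is known to belong to a set $\cD\subset\Real^\cA$, one arm carries information about the others. The optimal coefficient is then the value of an allocation program \citep{agrawal1989,graves1997}. Generic strategies attain it under regularity conditions \citep{combes2017,degenne2020,dong2023}. They follow a solution of the program, and so they keep pulling an informative arm even when it is already known to be sub-optimal.

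\paragraph{Unforced strategies.}
For the unimodal structure \citep{combes2014}, \citet{saber2020} showed that index strategies without any forcing mechanism are optimal. Their analysis rests on an empirical upper bound: the cost of making the pulled arm optimal never exceeds $\log t$. We take this property, at any level $\kappa\log t$, as the definition of an \emph{unforced} strategy. It formalizes the distinction between confidence-based and forced-exploration strategies drawn by \citet{tirinzoni2020}. It is also a natural constraint when one may not administer a treatment that has been shown to be inferior.

Little is known about this class as a whole. \citet{lattimore2017} gave a linear example on which optimistic strategies are arbitrarily far from optimal. Upper bounds on general or Lipschitz structures exist for particular strategies \citep{gopalan2014,magureanu2014,tirinzoni2020}. Sharp asymptotics have been obtained for particular strategies on particular structures \citep{wang2026,liu2026}. The closest work is that of \citet{gopalan2014}, who bound the regret of Thompson sampling from above by a maximum over orders of elimination of the arms.

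The term ``forced exploration'' is also used for the $o(\log T)$ uniform pulls that some strategies make in order to estimate $\mu$. \citet{degenne2020} and \citet{jun2020} dispense with these, while still pulling informative sub-optimal arms. Our definition disregards $o(\log T)$ pulls and concerns the forcing that affects the leading term of the regret.

\paragraph{Goal.}
\citet{saber2020} show that forcing is not always required, and leave its role on other structures open. We ask for the counterpart of the Graves--Lai theorem without forcing: given a structure, what is the smallest regret of an unforced strategy, and which strategy achieves it?

\paragraph{Contributions.}
Theorems~\ref{th:lower} and~\ref{th:upper} answer both questions with matching constants. To our knowledge this is the first exact characterization for this class on general structures. For anytime strategies, the allocation program is replaced by a minimization over self-similar random trajectories, and the \SST{} strategy attains its value. For a known horizon, the program acquires an ordering constraint, and the \OT{} strategy attains its value. Corollary~\ref{cor:criterion} gives an explicit test of whether forcing is required when the Graves--Lai allocation is unique.

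Section~\ref{sec:examples} shows that the ratio between the two new constants is unbounded on bimodal bandits. It also shows that trajectories cannot be replaced by fixed allocations, and that both constants are NP-hard to approximate. Our results are asymptotic, and we do not claim that the strategies are computationally efficient.

\paragraph{Notations.}
Every element of $\cD$ is assumed to have a unique optimal arm, and $\cD_a$ is the set of those whose optimal arm is $a$. For $\mu\in\cD$, let $\as$ be its optimal arm and $\Delta_a=\mu^\star-\mu_a$. Let $N(t)$ and $\muhat(t)$ be the vectors of numbers of pulls and of empirical means at time $t$, with $\muhat_a(t)=0$ if $N_a(t)=0$. Thus $R(\mu,T)=\Esp_\mu\ip{\Delta}{N(T)}$. We put $\beta(t)=\log t+\sqrt{\log t}$.

For $w\in\Real_+^\cA$, write $|w|=\sum_aw_a$ and $\|y\|_w^2=\sum_aw_ay_a^2$. An \emph{allocation} is such a $w$ with $w_\as=0$. With $\inf\emptyset=\infty$, we define two transportation costs,
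\[
h_a(y,w)=\inf_{\lambda\in\cD_a}\tfrac12\|y-\lambda\|_w^2,
\qquad
g_a(\mu,w)=\inf_{\lambda\in\Lambda_a(\mu)}\tfrac12\|\mu-\lambda\|_w^2\quad(a\ne\as),
\]
where $\Lambda_a(\mu)=\{\lambda\in\cD_a:\lambda_\as=\mu^\star\}$. The evidence against arm $a$ at time $t$ is the \emph{index}
\[
I_a(t)=h_a\big(\muhat(t),N(t)\big).
\]
Throughout, we make the following assumption, adapted from \citet{degenne2020}.

\begin{assumption}[Regular structure]\label{ass:reg}
For every $\mu\in\cD$ there are $r>0$ and $L\ge0$ with the following property. Let $\mu'\in\cD$, $a\ne\as$ and $\lambda\in\cD_a$ satisfy $\|\mu'-\mu\|_\infty\le r$ and $|\lambda_\as-\mu^\star|\le r$. Then some $\lambda'\in\cD_a$ satisfies $\lambda'_\as=\mu'_\as$ and $\|\lambda'-\lambda\|_\infty\le L|\lambda_\as-\mu'_\as|$.
\end{assumption}

We always take $r\le\min_{a\ne\as}\Delta_a/4$. The assumption holds for every finite $\cD$, by taking $r$ small. It holds with $L=1$ whenever $\cD$ is invariant under adding a constant to all the means. This covers the unimodal, multimodal, Lipschitz and concave structures, and linear structures with an intercept. We assume neither compactness nor convexity of $\cD$, nor uniqueness of optimal allocations.

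\section{Regret lower bounds}\label{sec:lower}

A strategy is \emph{anytime} if it does not use $T$. A \emph{horizon-aware} strategy is a family of strategies indexed by $T$.

\begin{definition}[Consistent strategy]
A strategy is consistent if $R(\mu,T)=o(T^\alpha)$ for all $\mu\in\cD$ and all $\alpha>0$.
\end{definition}

An allocation $w$ is \emph{feasible} if $g_a(\mu,w)\ge1$ for all $a\ne\as$. The bound of \citet{graves1997} states that every consistent strategy satisfies
\begin{equation}\label{eq:GL}
\liminf_{T\to\infty}\frac{R(\mu,T)}{\log T}\ \ge\ c(\mu):=\min\{\ip{\Delta}{w}:w\text{ feasible}\}.
\end{equation}
From now on, $\kappa\ge1$ is fixed.

\begin{definition}[Unforced strategy]
For an anytime strategy and $t\ge1$, the pull $a_{t+1}$ is \emph{$\eps$-forced} if
\[
I_{a_{t+1}}(t)>(\kappa+\eps)\log t .
\]
For a horizon-aware strategy, $\log t$ is replaced by $\log T$. Let $F_\eps(T)$ be the number of $\eps$-forced pulls up to time $T$. The strategy is \emph{$\kappa$-unforced} if $\Esp_\mu[F_\eps(T)]=o(\log T)$ for all $\mu\in\cD$ and all $\eps>0$.
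\end{definition}

\begin{remark}
Let $\beta(t)\le b(t)=(\kappa+o(1))\log t$, and consider the confidence set of all $\lambda\in\cD$ with $\frac12\|\muhat(t)-\lambda\|^2_{N(t)}\le b(t)$. By Lemma~\ref{lem:conc} below, the expected number of times at which it is empty is finite. Hence a strategy that pulls the optimal arm of some member of this set, whenever there is one, is $\kappa$-unforced. The member may be chosen optimistically, at random, or by any other rule.
\end{remark}

We now describe how the numbers of pulls of such a strategy can evolve. Fix $\mu\in\cD$. A \emph{curve} is a map $x\mapsto(S(x),W(x))$ on $[0,\infty)$ with nondecreasing coordinates, where $S(x)\ge0$, $W(x)$ is an allocation, and $S(x)+|W(x)|=x$. The clock $S$ stands for $\log t$, and $W$ for the numbers of sub-optimal pulls. We write $W[s]$ for the value of $W$ at the first point where $S=s$.

All coordinates of a curve are $1$-Lipschitz. The set $\cC$ of curves is therefore compact and metrizable for locally uniform convergence. The \emph{dilations} $(\sigma_u\gamma)(x)=e^{-u}\gamma(e^ux)$, $u\in\Real$, act continuously on it.

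\begin{definition}[Trajectory]
A curve $(S,W)$ is a \emph{$\kappa$-trajectory} for $\mu$ if, for all $a\ne\as$,
\begin{itemize}
\item[(T1)] $g_a(\mu,W(x))\ge S(x)$ for all $x$;
\item[(T2)] $W_a$ is constant on every interval on which $g_a(\mu,W)>\kappa S$.
\end{itemize}
A random trajectory is \emph{self-similar} if its law is invariant under every dilation.
\end{definition}

Condition (T1) will follow from consistency, and (T2) from the absence of forcing. The anytime constant is
\begin{equation}\label{eq:ck}
c_\kappa(\mu)=\min\big\{\Esp\ip{\Delta}{W[1]}:\ (S,W)\text{ self-similar random $\kappa$-trajectory for }\mu\big\}.
\end{equation}

\begin{remark}[Fictitious play]\label{rk:fp}
For $\kappa=1$, the allocation $W$ grows only along the arms that minimize $g_a(\mu,W)$. This is the fictitious play of \citet{brown1951} in the symmetric game with losses $g_a$. Call an allocation $w$ a \emph{$\kappa$-equilibrium} if it is feasible and $g_a(\mu,w)\le\kappa$ whenever $w_a>0$. The ray $W=Sw$ is a $\kappa$-trajectory exactly when $w$ is a $\kappa$-equilibrium. Rays are fixed by dilations, so $c_\kappa(\mu)\le\ip{\Delta}{w}$ for every $\kappa$-equilibrium $w$.
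\end{remark}

For a known horizon, consider a total order $\preceq$ on the support of an allocation $w$. Let $w^{\preceq a}$ agree with $w$ on the arms $b\preceq a$ and vanish elsewhere. We call $w$ \emph{$\kappa$-orderable} if, for some order, $h_a(\mu,w^{\preceq a})\le\kappa$ for all $a$ in the support. The horizon-aware constant is
\begin{equation}\label{eq:ch}
\chor(\mu)=\min\{\ip{\Delta}{w}:\ w\text{ feasible and $\kappa$-orderable}\}.
\end{equation}
We show in Section~\ref{sec:limit} and Appendix~\ref{app:horizon} that both minima exist, and that
\begin{equation}\label{eq:chain}
c(\mu)\ \le\ \chor(\mu)\ \le\ c_\kappa(\mu)\ \le\ \sum_{a\ne\as}\frac2{\Delta_a}.
\end{equation}

\begin{theorem}[Lower bounds]\label{th:lower}
Consider a consistent $\kappa$-unforced strategy and $\mu\in\cD$. If the strategy is anytime, then
\[
\limsup_{T\to\infty}\frac{R(\mu,T)}{\log T}\ge c_\kappa(\mu).
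\]
If it is horizon-aware, then
\[
\liminf_{T\to\infty}\frac{R(\mu,T)}{\log T}\ge \chor(\mu).
\]
\end{theorem}

\section{Optimal unforced strategies for structured bandits}\label{sec:strategies}

We present two strategies that match these bounds. They share two subroutines.

\paragraph{Default rule.}
The \emph{default rule at level $b$} pulls a least pulled arm among those with $I_a(t)\le b$. If there is no such arm, it pulls an arm of smallest index.

\paragraph{Planning.}
As in \citet{lattimore2017} and \citet{dong2023}, a short uniform phase is used to plan the exploration. Since our constants need not be continuous in $\mu$, we select the cheapest nearby configuration instead of plugging in an estimate.

Let $\bar c$ be $c_\kappa$ or $\chor$. Fix a countable set $\cD^0\subset\cD$ such that $\{(\lambda,\bar c(\lambda)):\lambda\in\cD^0\}$ is dense in the graph of $\bar c$. The routine $\Plan(\bar c,s)$ pulls each arm $\lceil\sqrt s\rceil$ times and computes the means $\bar\mu$ of these new samples. With $\rho=s^{-1/8}$, it considers the $\lambda\in\cD^0$ such that $\|\lambda-\bar\mu\|_\infty\le2\rho$. It returns the first of them, in a fixed enumeration, whose cost $\bar c$ is within $\rho$ of their infimum. If there is none, it returns a fixed element of $\cD^0$. We denote the output by $\mut$.

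\subsection{The \SST{} strategy}

Self-Similar Tracking (\SST) samples an optimal trajectory for $\mut$ and executes its pulls in order, no faster than the clock $\log t$ allows. Changing trajectory may cost a constant multiple of $\log t$, in regret and in forced pulls. The changes are therefore made at rare random times, so that any given horizon is unlikely to follow one closely.

\begin{algorithm}[H]
\caption{\SST}
\begin{algorithmic}
\STATE Draw $\xi$ uniformly in $[0,1]$ and put $s_j=\exp(2^{j+\xi})$ for $j\ge0$, so that $s_{j+1}=s_j^2$.
\STATE Epoch $j$ consists of the times $t$ with $s_j\le\log t<s_{j+1}$.
\STATE Pull any arm $a_1$, then use the default rule at level $\beta(t)$ until epoch $0$.
\FOR{each epoch $j$ (interrupting the steps below when it ends)}
\STATE Run $\Plan(c_\kappa,s_j)$ to obtain $\mut$.
\STATE Draw $(S,W)$ from a law that attains the minimum \eqref{eq:ck} for $\mut$.
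\STATE For each arm $a$ and each integer $1\le m\le s_{j+1}^2$ reached by $W_a$, let $x_{a,m}$ be the first point where $W_a=m$. Put the pairs $(a,m)$ in a queue, sorted by $x_{a,m}$.
\FOR{each remaining time $t$ of the epoch}
\IF{the queue has a head $(a,m)$ and $S(x_{a,m})<\log t$}
\STATE Remove it and pull $a_{t+1}=a$.
\ELSE
\STATE Use the default rule at level $\beta(t)$.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The \OT{} strategy for a known horizon}

Ordered Tracking (\OT) explores the arms one after the other. It postpones the apparently optimal arm, because pulling that arm could refute the others too early.

\begin{algorithm}[H]
\caption{\OT{} (stopped at time $T$)}
\begin{algorithmic}
\STATE Run $\Plan(\chor,\log T)$ to obtain $\mut$. Let $(\tilde w,\preceq)$ attain the minimum \eqref{eq:ch} for $\mut$.
\STATE In the order $\preceq$, pull each arm $a$ of the support $\lfloor\min(\tilde w_a\log T,\log^2T)\rfloor$ times.
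\STATE Pull the optimal arm of $\mut$ for $\lceil\log^2T\rceil$ steps.
\STATE Use the default rule at level $\beta(T)$ for the remaining steps.
\end{algorithmic}
\end{algorithm}

\subsection{Asymptotic optimality of \SST{} and \OT}

\begin{theorem}[Upper bounds]\label{th:upper}
The strategies \SST{} and \OT{} are consistent and $\kappa$-unforced. For every $\mu\in\cD$,
\[
\limsup_{T\to\infty}\frac{R(\mu,T)}{\log T}\le c_\kappa(\mu)\ \text{ under \SST},
\qquad
\limsup_{T\to\infty}\frac{R(\mu,T)}{\log T}\le \chor(\mu)\ \text{ under \OT}.
\]
If no $\cD_a$ is empty, then \OT{} even satisfies $\Esp_\mu[F_\eps(T)]\to0$ for every $\eps>0$.
\end{theorem}

Together with Theorem~\ref{th:lower}, this shows that the exact price of not forcing is $c_\kappa(\mu)-c(\mu)$ for anytime strategies and $\chor(\mu)-c(\mu)$ for horizon-aware ones.

\begin{corollary}[When forcing is required]\label{cor:criterion}
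Suppose that \eqref{eq:GL} has a unique solution $w^\star$. Some consistent anytime $\kappa$-unforced strategy attains the Graves--Lai bound at $\mu$ if and only if $g_a(\mu,w^\star)\le\kappa$ for every arm with $w^\star_a>0$.
\end{corollary}

\begin{proof}
By the two theorems, such a strategy exists if and only if $c_\kappa(\mu)=c(\mu)$. If $w^\star$ is a $\kappa$-equilibrium, this equality follows from Remark~\ref{rk:fp} and \eqref{eq:chain}. Conversely, assume the equality and take a minimizer in \eqref{eq:ck}. For each $s>0$, the allocation $W[s]/s$ is feasible and has expected cost $c(\mu)$, so it equals $w^\star$ almost surely. By monotonicity, the trajectory is almost surely the ray $W=Sw^\star$. Hence $w^\star$ is a $\kappa$-equilibrium.
\end{proof}

\SST{} does use its allowance of $o(\log T)$ expected forced pulls, in order to be optimal at all configurations at once. At any single configuration, withdrawing the allowance does not change the infimum.

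\begin{proposition}[No exceptional pulls]\label{prop:strict}
Let $\mu\in\cD$ and $\delta>0$. There are a function $b(t)=(\kappa+o(1))\log t$ and a consistent anytime strategy with $\limsup_T R(\mu,T)/\log T\le c_\kappa(\mu)+\delta$ that, at every $t\ge1$, pulls an arm with $I_a(t)\le b(t)$ whenever there is one.
\end{proposition}

\section{Analysis of anytime strategies}\label{sec:analysis}

Following \citet{saber2020}, we start from empirical lower and upper bounds on the numbers of pulls. After rescaling, these bounds become (T1) and (T2), and averaging over scales gives the lower bound on the regret. For the upper bound, we show that the pulls in the queue of \SST{} are eventually not forced, and that the default rule adds little to them. The known horizon is treated in Appendix~\ref{app:horizon}.

\subsection{Notations}

Fix $\mu\in\cD$ and write $g_a(w)=g_a(\mu,w)$. Let $N^-(t)$ be $N(t)$ with the coordinate $\as$ set to $0$. We draw in advance an infinite sequence of rewards for each arm, and let $\muhat_a^n$ be the mean of the first $n$ rewards of arm $a$. Put
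\[
z(t)=\|\muhat(t)-\mu\|_{N(t)},\qquad Z(t)=\sum_{a\in\cA}\max_{1\le n\le t}\frac n2(\muhat_a^n-\mu_a)^2 .
\]
Under any strategy, $I_\as(t')\le z(t')^2/2\le Z(t)$ for all $t'\le t$. The following standard estimate is proved in Appendix~\ref{app:conc}.

\begin{lemma}[Concentration]\label{lem:conc}
Almost surely, $Z(t)=O(\log\log t)$. For $t\ge3$ and $0\le y\le2\log t$,
\[
\Prob_\mu(Z(t)>y)\le e^4(6\log^3t)^Ke^{-y}.
\]
In particular $\Prob_\mu(Z(t)>\beta(t))$ is summable and is $o(1/t)$.
\end{lemma}

\subsection{Strategy-based empirical bounds}

\begin{lemma}[Transportation costs]\label{lem:cost}
Let $a\ne\as$.
\begin{enumerate}
\item[(i)] Each of $h_a$ and $g_a$ is either identically infinite, or finite and continuous. Both are nondecreasing and positively homogeneous in $w$. For allocations $w,v$,
\[
g_a(w+v)\ge g_a(w)+v_a\Delta_a^2/2 .
\]
\item[(ii)] If $\mu'\in\cD$ and $\|\mu'-\mu\|_\infty\le r$, then $g_a(\mu',\cdot)$ and $g_a$ are both infinite, or
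\[
\big|\sqrt{2g_a(\mu',w)}-\sqrt{2g_a(w)}\big|\le(L+1)\|\mu'-\mu\|_\infty\sqrt{|w|}.
\]
\item[(iii)] We have $\sqrt{2I_a(t)}\le\sqrt{2g_a(N^-(t))}+z(t)$. If $\sqrt{2I_a(t)}+z(t)<r\sqrt{N_\as(t)}$, then
\[
\sqrt{2g_a(N^-(t))}\le\big(\sqrt{2I_a(t)}+z(t)\big)\Big(1+L\sqrt{|N^-(t)|/N_\as(t)}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Monotonicity and homogeneity are clear. An infimum of continuous functions is upper semicontinuous. If $w^n\to w$ and $\eta>0$, then eventually $w^n\ge(1-\eta)w$. Moreover $y\mapsto\sqrt{2h_a(y,w)}$ is Lipschitz. These two facts give lower semicontinuity. The inequality holds because $\lambda_a-\mu_a>\Delta_a$ for all $\lambda\in\Lambda_a(\mu)$.

(ii) The configuration $\mu'$ has optimal arm $\as$. By Assumption~\ref{ass:reg}, every element of one of the sets $\Lambda_a(\mu)$, $\Lambda_a(\mu')$ is within $L\|\mu'-\mu\|_\infty$ of an element of the other, in the supremum norm. The triangle inequality concludes.

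(iii) The first bound is the triangle inequality, since $\|\mu-\lambda\|_{N(t)}=\|\mu-\lambda\|_{N^-(t)}$ on $\Lambda_a(\mu)$. For the second, let $\sqrt{2I_a(t)}+z(t)<y<r\sqrt{N_\as(t)}$. Some $\lambda\in\cD_a$ has $\|\mu-\lambda\|_{N(t)}\le y$, and so $|\lambda_\as-\mu^\star|\le y/\sqrt{N_\as(t)}\le r$. Assumption~\ref{ass:reg} provides $\lambda'\in\Lambda_a(\mu)$ with
\[
\|\mu-\lambda'\|_{N^-(t)}\le y+Ly\sqrt{|N^-(t)|/N_\as(t)} .
\]
Let $y$ decrease to its lower limit.
\end{proof}

\begin{lemma}[Indexes and costs]\label{lem:index}
Under a consistent anytime strategy, the following holds almost surely. For all $a\ne\as$, all $0<y<y'$ and all large enough $t$,
\[
I_a(t)\le y\log t\ \Rightarrow\ g_a(N^-(t))\le y'\log t,
\qquad
g_a(N^-(t))\le y\log t\ \Rightarrow\ I_a(t)\le y'\log t .
\]
\end{lemma}

\begin{proof}
By consistency and Markov's inequality, $\Prob_\mu(|N^-(2^k)|>2^{k/2})$ is summable in $k$. Hence $|N^-(t)|=O(\sqrt t)$ and $N_\as(t)\sim t$ almost surely. Also $z(t)^2=o(\log t)$ by Lemma~\ref{lem:conc}. Apply Lemma~\ref{lem:cost}(iii).
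\end{proof}

The next lemma is the change of measure of \citet{lai1985}.

\begin{lemma}[Empirical lower bounds]\label{lem:lb}
Consider a consistent strategy, anytime or not. For all $a\ne\as$, $\lambda\in\Lambda_a(\mu)$ and $0<y<1$,
\[
\Prob_\mu\Big(\tfrac12\|\mu-\lambda\|^2_{N^-(T)}\le y\log T\Big)\to0 .
\]
\end{lemma}

\begin{proof}
Intersect this event with $\{Z(T)\le\sqrt{\log T}\}$ and $\{N_\as(T)\ge T/2\}$, whose probabilities tend to $1$. The result is contained in the event
\[
\Omega_T=\Big\{\tfrac12\|\mu-\lambda\|^2_{N(T)}\le y\log T,\quad z(T)^2\le2\sqrt{\log T},\quad N_\as(T)\ge T/2\Big\},
\]
which depends only on the observations up to time $T$. The log-likelihood ratio of $\mu$ against $\lambda$ is $\frac12\|\muhat(T)-\lambda\|^2_{N(T)}-\frac12z(T)^2$. Given $y'\in(y,1)$, it is at most $y'\log T$ on $\Omega_T$ for large $T$. Therefore
\[
\Prob_\mu(\Omega_T)\le T^{y'}\Prob_\lambda(\Omega_T)\le2T^{y'-1}\Esp_\lambda[N_\as(T)].
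\]
The right-hand side tends to $0$, because $\as$ is sub-optimal under $\lambda$.
\end{proof}

\begin{lemma}[Empirical upper bounds]\label{lem:ub}
Suppose that $Z(t)\le b$ and that the default rule at level $b$ selects $a_{t+1}=a$. Then $I_a(t)\le b$. If $a\ne\as$, then also $N_a(t)\le16b/\Delta_a^2$.
\end{lemma}

\begin{proof}
Since $I_\as(t)\le b$, we have $I_a(t)\le b$ and $N_a(t)\le N_\as(t)$. Let $a\ne\as$. Every $\lambda\in\cD_a$ has $\lambda_a>\lambda_\as$, and hence $\|\mu-\lambda\|^2_{N(t)}\ge N_a(t)\Delta_a^2/2$. On the other hand, $\inf_{\lambda\in\cD_a}\|\mu-\lambda\|_{N(t)}\le z(t)+\sqrt{2I_a(t)}\le2\sqrt{2b}$.
\end{proof}

By Lemmas~\ref{lem:conc} and~\ref{lem:ub}, the default rule at level $\beta(t)$, used alone, is a consistent $1$-unforced anytime strategy.

\subsection{Limit trajectories and lower bound on the regret}\label{sec:limit}

\begin{lemma}[Trajectories]\label{lem:traj}
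Let $(S,W)$ be a $\kappa$-trajectory. If $x$ is the first point where $W_a$ takes a given positive value, then $g_a(W(x))\le\kappa S(x)$. Consequently $W_a\le2\kappa S/\Delta_a^2$ everywhere, and $S$ is unbounded. The set of $\kappa$-trajectories is compact and invariant under dilations.
\end{lemma}

\begin{proof}
If $g_a(W(x))>\kappa S(x)$, this inequality holds in a neighbourhood of $x$. By (T2), $W_a$ is constant there, so $x$ is not such a first point. The bound on $W_a$ follows from $g_a(w)\ge w_a\Delta_a^2/2$ and the monotonicity of $S$. Then $S$ is unbounded because $S(x)+|W(x)|=x$.

Condition (T1) passes to limits by continuity. So does (T2): a strict inequality $g_a(W)>\kappa S$ on a compact interval also holds for all nearby curves. Invariance follows from homogeneity.
\end{proof}

The \emph{empirical curve} $\Gamma\in\cC$ of an anytime strategy is the polygonal line through the origin and the points $(\log t,N^-(t))$, $t\ge1$. It reaches the $t$-th point at the parameter $x_t=\log t+|N^-(t)|$.

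\begin{lemma}[Limit trajectories]\label{lem:limit}
Consider a consistent $\kappa$-unforced anytime strategy. Every sequence $u_n\to\infty$ has a subsequence along which, almost surely, every limit point of $\sigma_{u_n}\Gamma$ is a $\kappa$-trajectory.
\end{lemma}

\begin{proof}
Let $\ell_n=e^{u_n}$ and $t_n(s)=\lfloor e^{s\ell_n}\rfloor$. Fix a countable dense subset of each $\Lambda_a(\mu)$. By Lemma~\ref{lem:lb}, the absence of forcing and a diagonal extraction, there is a subsequence along which, almost surely,
\begin{equation}\label{eq:subseq}
\liminf_n\frac{\|\mu-\lambda\|^2_{N^-(t_n(s))}}{2\ell_n}\ge s
\qquad\text{and}\qquad
\frac{F_\eps(t_n(s))}{\ell_n}\to0
\end{equation}
for all rational $s,\eps>0$ and all $\lambda$ in these dense subsets. Fix an outcome for which \eqref{eq:subseq} and Lemma~\ref{lem:index} hold. Pass to any further subsequence along which $\sigma_{u_n}\Gamma$ converges, say to $(S,W)$.

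\emph{Condition (T1).} Let $s<S(x)$ be a positive rational. For large $n$, the point $\Gamma(\ell_nx)$ comes after time $t_n(s)$. By \eqref{eq:subseq} and monotonicity, $\frac12\|\mu-\lambda\|^2_{W(x)}\ge s$ on a dense subset of $\Lambda_a(\mu)$. Hence $g_a(W(x))\ge s$, and we let $s$ increase to $S(x)$.

\emph{Condition (T2).} By continuity of $W_a$, it suffices to consider an interval $[x,x']\subset(0,\infty)$ on which $g_a(W)>\kappa S$. There is a rational $\eps>0$ such that $g_a(W)\ge(\kappa+2\eps)S+\eps$ on this interval. By uniform convergence and homogeneity, for large $n$, every $t$ with $x_t\in[\ell_nx,\ell_nx']$ satisfies
\[
g_a(N^-(t))>(\kappa+2\eps)\log t .
\]
These times $t$ tend to infinity with $n$, so Lemma~\ref{lem:index} gives $I_a(t)>(\kappa+\eps)\log t$. Every pull of $a$ decided at such a time is thus $\eps$-forced. Moreover $\log t\le\ell_nx'$. For a rational $s>x'$, we obtain
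\[
W_a(x')-W_a(x)\le\lim_n\frac{F_\eps(t_n(s))+2}{\ell_n}=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower} for anytime strategies]
For a curve $\gamma=(S,W)$, let
\[
f(\gamma)=\sup\{\ip{\Delta}{W(x)}:S(x)<1\}.
\]
This function is nonnegative and lower semicontinuous on $\cC$. On trajectories it equals $\ip{\Delta}{W[1]}$.

We use the Krylov--Bogolyubov averaging argument. Let $P_U$ be the law of $\sigma_u\Gamma$, where $u$ is uniform on $[0,U]$ and independent of $\Gamma$. Since $\cC$ is compact, $P_U$ converges weakly to a law $P$ along some sequence $U\to\infty$. The total variation distance between $P_U$ and its image under $\sigma_v$ is at most $|v|/U$, so $P$ is invariant under dilations.

By Lemma~\ref{lem:limit} and compactness, the set of $\kappa$-trajectories is nonempty, and its distance to $\sigma_u\Gamma$ tends to $0$ in probability as $u\to\infty$. Hence $P$ is supported on this set. With $T_u=\lceil\exp(e^u)\rceil$, we have $f(\sigma_u\Gamma)\le e^{-u}\ip{\Delta}{N(T_u)}$. Lower semicontinuity now gives
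\[
c_\kappa(\mu)\le\int f\,\mathrm dP\le\limsup_{U\to\infty}\frac1U\int_0^Ue^{-u}R(\mu,T_u)\,\mathrm du\le\limsup_{T\to\infty}\frac{R(\mu,T)}{\log T}.\qedhere
\]
\end{proof}

Applied to the default rule alone, this construction yields a self-similar random $1$-trajectory. It is also a $\kappa$-trajectory, and by Lemma~\ref{lem:traj} its cost is at most $\sum_{a\ne\as}2/\Delta_a$. This proves the last inequality of \eqref{eq:chain}. The invariant laws on $\kappa$-trajectories form a nonempty compact set, on which $P\mapsto\int f\,\mathrm dP$ is lower semicontinuous. So the minimum in \eqref{eq:ck} exists.

\subsection{Reliable epochs}

A call to $\Plan(\bar c,s)$ is \emph{reliable} if it is completed and $\|\bar\mu-\mu\|_\infty\le\rho\le r/3$. In that case, the choice of $\cD^0$ gives
\begin{equation}\label{eq:plan}
\|\mut-\mu\|_\infty\le3\rho\le r,\qquad \bar c(\mut)\le\bar c(\mu)+\rho .
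\end{equation}
In particular $\mut$ has optimal arm $\as$, and its gaps satisfy $\tilde\Delta_a\ge\Delta_a-6\rho\ge\Delta_a/2$. For large $s$, the call is not interrupted, and
\begin{equation}\label{eq:unreliable}
\Prob_\mu(\text{the call is unreliable}\mid\text{the past})\le2K\exp(-s^{1/4}/2).
\end{equation}
An epoch of \SST{} is reliable if its call is.

\begin{lemma}[Crude bound]\label{lem:crude}
Under \SST, almost surely all but finitely many epochs are reliable. There are a constant $C$ and an integrable random variable $B$ such that $|N^-(t)|\le C\log t+B$ for all $t\ge2$. In particular \SST{} is consistent.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:unreliable} and the Borel--Cantelli lemma. Let $B$ be the number of queue pulls in unreliable epochs, plus the number of times $t$ with $Z(t)>\beta(t)$. The queue of epoch $j$ has at most $Ks_j^4$ elements. So $B$ is integrable, by \eqref{eq:unreliable} and Lemma~\ref{lem:conc}.

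In a reliable epoch $j$, Lemma~\ref{lem:traj} applied to $\mut$ bounds the queue pulls of arm $a$ up to time $t$ by $8\kappa\min(\log t,s_{j+1})/\Delta_a^2$. Since $s_{j+1}\ge es_j$, these bounds sum to $O(\log t)$ over the epochs that have started. So do the planning pulls. The remaining sub-optimal pulls number $O(\log t)$ by Lemma~\ref{lem:ub}. All the constants are deterministic.
\end{proof}

\subsection{Upper bounds on the numbers of sub-optimal and forced pulls}

\begin{proof}[Proof of Theorem~\ref{th:upper} for \SST]
By Lemma~\ref{lem:crude}, Lemma~\ref{lem:index} applies. We first work on the almost sure event where, in addition, all late epochs are reliable and $Z(t)\le\beta(t)$ for all large $t$. Let $t$ belong to a late epoch $j$, with trajectory $(S,W)$. The terms $o(\cdot)$ below are uniform within the epoch as $j\to\infty$.

Let $Q(t)$ count the queue pulls made in this epoch up to time $t$, and put $X(t)=N^-(t)-Q(t)\ge0$. By construction and Lemma~\ref{lem:traj},
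\begin{equation}\label{eq:Q}
Q(t)\le W[\log t],\qquad |W[\log t]|=O(\log t).
\end{equation}
In particular the cap $m\le s_{j+1}^2$ plays no role.

\emph{Step 1: default pulls.} Suppose that the default rule pulls $a\ne\as$ at time $t+1$. All the pairs with $S(x_{b,m})<\log t$ have then left the queue, so $Q_b(t)\ge W_b[\log t]-1$ for all $b$. Condition (T1) gives $g_a(\mut,W[\log t])\ge\log t$. Lemma~\ref{lem:cost}(ii), homogeneity and uniform continuity on bounded sets yield
\[
g_a(Q(t))\ge(1-o(1))\log t .
\]
On the other hand $I_a(t)\le\beta(t)$, so $g_a(N^-(t))\le(1+o(1))\log t$ by Lemma~\ref{lem:index}. By Lemma~\ref{lem:cost}(i), it follows that $X_a(t)=o(\log t)$.

At the end of the planning phase, $|X|\le2Cs_j$ by Lemma~\ref{lem:crude}. Afterwards $X$ grows only through default pulls. Throughout the epoch, therefore,
\begin{equation}\label{eq:X}
|X(t)|\le2Cs_j+o(\log t).
\end{equation}

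\emph{Step 2: queue pulls.} Suppose that the pair $(a,m)$ is served at time $t+1$. The queue is sorted, so $Q(t)\le W(x_{a,m})$. By Lemma~\ref{lem:traj},
\[
g_a(\mut,Q(t))\le g_a(\mut,W(x_{a,m}))\le\kappa S(x_{a,m})<\kappa\log t .
\]
Lemma~\ref{lem:cost}(ii) gives $g_a(Q(t))\le(\kappa+o(1))\log t$. Fix $\eps>0$. By \eqref{eq:X} and uniform continuity, there is a deterministic $H\ge2$ such that, in late epochs, $g_a(N^-(t))\le(\kappa+\eps/2)\log t$ as soon as $\log t\ge Hs_j$. By Lemma~\ref{lem:index}, the pull is then not $\eps$-forced.

Late default pulls and late pulls of $\as$ have index at most $\beta(t)$, so they are not $\eps$-forced either. The planning phase ends before $\log t$ reaches $Hs_j$. Let $J$ be the epoch that contains $T$. Apart from finitely many, the $\eps$-forced pulls up to time $T$ are thus sub-optimal pulls decided before time $\exp(Hs_J)$. By Lemma~\ref{lem:crude},
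\begin{equation}\label{eq:F}
F_\eps(T)=O(s_J)\quad\text{almost surely}.
\end{equation}

\emph{Step 3: expectations.} We have $s_J=(\log T)^{2^{-V}}$, where $V$ is the fractional part of $\log_2\log\log T-\xi$. Since $V$ is uniform on $[0,1)$, the ratio $s_J/\log T$ tends to $0$ in probability. Moreover $s_J\ge\sqrt{\log T}$.

Set $Q(T)=0$ and $X(T)=N^-(T)$ if epoch $J$ is unreliable. By \eqref{eq:X} and \eqref{eq:F}, both $|X(T)|/\log T$ and $F_\eps(T)/\log T$ tend to $0$ in probability. They are dominated by an integrable variable. Indeed, Lemma~\ref{lem:crude} bounds the sub-optimal pulls, and a late $\eps$-forced pull of $\as$ requires $Z(t)>\beta(t)$. So both expectations tend to $0$. In particular \SST{} is $\kappa$-unforced.

Conditionally on $\xi$ and on the outcome of the planning phase of epoch $J$, self-similarity gives $\Esp\ip{\tilde\Delta}{W[\log T]}=c_\kappa(\mut)\log T$. If this epoch is reliable, then \eqref{eq:plan} holds with $\rho\le(\log T)^{-1/16}$, and $\Delta_a\le(1+o(1))\tilde\Delta_a$. With \eqref{eq:Q}, we conclude that
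\[
R(\mu,T)=\Esp_\mu\ip{\Delta}{Q(T)}+\Esp_\mu\ip{\Delta}{X(T)}\le(c_\kappa(\mu)+o(1))\log T .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Run \SST{} with a single infinite epoch, no planning phase, no cap on $m$, and $\mut=\mu$. There are $O(\log t)$ queue pulls up to time $t$, so the bound of Lemma~\ref{lem:crude} holds at every configuration. At $\mu$, Step~1 gives $|X(t)|=o(\log t)$ almost surely. Step~2 then gives $\limsup_tI_{a_{t+1}}(t)/\log t\le\kappa$ almost surely, and the regret is at most $(c_\kappa(\mu)+o(1))\log T$ as in Step~3.

All the indexes $I_{a_{t+1}}(t)$, $t\ge1$, are finite. By Egorov's theorem, for each $\delta'>0$ there is a deterministic function $b\ge\beta$, with $b(t)=(\kappa+o(1))\log t$, such that $I_{a_{t+1}}(t)\le b(t)$ for all $t\ge1$ with probability at least $1-\delta'$.

Modify the strategy by discarding the queue the first time it asks for an arm with $I_a(t)>b(t)$. The bound of Lemma~\ref{lem:crude} is unchanged. Hence the new strategy is consistent, and its regret at $\mu$ exceeds the previous one by at most $C\delta'\max_a\Delta_a\log T+O(1)$. Take $\delta'$ small.
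\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{One mode and two modes.}
Let $\cA$ be the vertex set of a connected graph. A \emph{mode} is an arm whose mean exceeds those of all its neighbours. The $m$-modal structure consists of the vectors with distinct coordinates and at most $m$ modes.

Let $m=1$. A neighbour $a$ of $\as$ can be raised alone above $\mu^\star$, so $g_a(w)=w_a\Delta_a^2/2$. Every element of every $\Lambda_a(\mu)$ raises some neighbour of $\as$ above $\mu^\star$. The allocation that gives $2/\Delta_a^2$ to each neighbour and $0$ to the other arms therefore solves \eqref{eq:GL} and is a $1$-equilibrium. So $c_1(\mu)=c(\mu)$, in agreement with \citet{saber2020}.

For multimodal bandits, \citet{reveillard2025} showed that local search is sub-optimal. The next result applies to all anytime unforced strategies, local or not.

\begin{proposition}[Two modes]\label{prop:bimodal}
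For every $\kappa\ge1$ and $K\ge4$, the $2$-modal structure on the path $1,\dots,K$ contains a configuration with
\[
c(\mu)\le176\kappa\qquad\text{and}\qquad c_\kappa(\mu)\ge\frac{K-3}2 .
\]
\end{proposition}

\begin{proof}
Let $\delta=1/(2\sqrt\kappa)$. Take $\mu_1=0$, $\mu_2=-1-\delta$, $\mu_3=-1$ and $-2>\mu_4>\dots>\mu_K>-3$.

Let $w_2=w_3=w_4=32\kappa$, with the other weights zero. This costs at most $176\kappa$. Suppose that $\lambda\in\Lambda_a(\mu)$ and $\frac12\|\mu-\lambda\|_w^2<1$. Then $|\lambda_b-\mu_b|<\delta/2$ for $b=2,3,4$. So $1$ and $3$ are modes of $\lambda$, and $\lambda_3<\lambda_1<\lambda_a$. Arm $a$ would be a third mode, which is impossible. Hence $w$ is feasible.

Now let $w=W[1]$ for a $\kappa$-trajectory. Lemma~\ref{lem:traj} gives $w_2\le2\kappa$. For $a\ge4$, raise $\mu_a$ just above $0$ and $\mu_2$ just above $-1$. The resulting vector has modes $1$ and $a$ only. Therefore
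\[
1\le g_a(w)\le\frac{w_a\Delta_a^2}2+\frac{w_2\delta^2}2\le\frac{w_a\Delta_a^2}2+\frac14 ,
\]
and $\Delta_aw_a\ge3/(2\Delta_a)\ge1/2$. Sum over $a\ge4$.
\end{proof}

\paragraph{Known horizon.}
This loss disappears when $T$ is known: it suffices to explore the worst arms first.

\begin{proposition}[Worst arms first]\label{prop:worst}
Suppose that, for every arm $a$, the truncated vector $\mu\wedge\mu_a=(\min(\mu_b,\mu_a))_{b\in\cA}$ belongs to the closure of $\cD_a$. Then $\chor(\mu)=c(\mu)$ for all $\kappa\ge1$. This holds at every configuration of the $m$-modal structure on a connected graph, of the Lipschitz structure on a finite metric space, and of the concave structure on a path.
\end{proposition}

\begin{proof}
Order the support of any allocation $w$ by increasing means. The vector $\mu\wedge\mu_a$ agrees with $\mu$ on the support of $w^{\preceq a}$, so $h_a(\mu,w^{\preceq a})=0$. Every allocation is thus $\kappa$-orderable.

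For $1$-Lipschitz vectors with respect to a metric $d$, the vector $(1-\eta)(\mu\wedge\mu_a)-\eta\,d(a,\cdot)$ belongs to $\cD_a$ for $0<\eta<1$. The same formula with $d(a,b)=|a-b|$ treats concave vectors.

For the $m$-modal structure, each connected component of $\{b:\mu_b\ge\mu_a\}$ contains a mode of $\mu$. Number the arms of this set so that $a$ comes first and, within each component, every arm except the first has an earlier neighbour. Give the $i$-th arm the mean $\mu_a-i\eta$, and leave the other arms unchanged. For small $\eta$, the result has optimal arm $a$, one mode per component, and the same modes as $\mu$ elsewhere. It belongs to $\cD_a$.
\end{proof}

\paragraph{Cyclic exploration.}
Let $M$ be a nonnegative $n\times n$ matrix with unit diagonal, and let $\Delta_1,\dots,\Delta_n\in(0,1]$. On the arms $0,\dots,n$, define $\mu=(0,-\Delta_1,\dots,-\Delta_n)$ and
\[
\lambda^a_0=0,\qquad \lambda^a_a=\mu_a+\sqrt2,\qquad \lambda^a_b=\mu_b-\sqrt{2M_{ab}}\quad(b\ne0,a).
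\]
The finite structure $\{\mu,\lambda^1,\dots,\lambda^n\}$ satisfies
\begin{equation}\label{eq:matrix}
g_a(w)=h_a(\mu,w)=(Mw)_a\qquad\text{for every allocation }w.
\end{equation}
We apply this to a rock-paper-scissors game, in which fictitious play is known to cycle \citep{shapley1964,gaunersdorfer1995}. The addition of a fourth action that the cycle avoids is in the spirit of \citet{viossat2008}.

\begin{proposition}[Optimal strategies may have to oscillate]\label{prop:cycle}
For every $\kappa\ge1$ and $0<\delta<1/2$, there is a structure with five arms and five configurations, one of which satisfies $c_\kappa(\mu)=c(\mu)=\delta$ and has the following property. Every consistent anytime $\kappa$-unforced strategy for which $N^-(T)/\log T$ converges in probability under $\mu$, even to a random limit, satisfies $\liminf_TR(\mu,T)/\log T\ge1/2$.
\end{proposition}

\begin{proof}
Let $p\ge6\kappa$, $\Delta_1=\Delta_2=\Delta_3=\delta$ and $\Delta_4=1$. With the indices $1,2,3$ taken modulo $3$, use \eqref{eq:matrix} with
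\[
g_a(w)=w_a+p\,w_{a+1}\quad(a=1,2,3),\qquad g_4(w)=w_1+w_2+w_3+w_4 .
\]
The last constraint gives $c(\mu)\ge\delta$.

Put $q=p-1$ and $\theta=1+q+q^2$. For $k\in\mathbb Z$, while the clock $s$ runs from $q^k$ to $q^{k+1}$, let the arm $a\in\{1,2,3\}$ with $a\equiv k$ modulo $3$ grow at unit speed, and keep the others fixed. During this phase,
\[
W_a=\frac{q^k}\theta+s-q^k,\qquad W_{a+1}=\frac{q^{k+1}}\theta,\qquad W_{a+2}=\frac{q^{k+2}}\theta,\qquad W_4=0 .
\]
At the end of the phase $W_a=q^{k+3}/\theta$, so consecutive phases fit together. We compute
\[
g_a(W)=g_4(W)=s,\qquad g_{a+1}(W)=q^{k+1}\ge s,\qquad g_{a+2}(W)=q^k+p(s-q^k)\ge s .
\]
This is a $1$-trajectory with $\ip{\Delta}{W[s]}=\delta s$, and it is fixed by $\sigma_{3\log q}$. Dilating it by a uniform $u\in[0,3\log q]$ makes it self-similar. Hence $c_\kappa(\mu)=c(\mu)=\delta$.

Let $w$ be a $\kappa$-equilibrium, and suppose that $w_a=0$ for some $a\le3$. Feasibility gives $w_{a+2}\ge1$ and $w_{a+1}>0$. Then $\kappa\ge g_{a+1}(w)\ge p$, which is false. So $w_1,w_2,w_3$ are positive, and each is at most $\kappa/p\le1/6$. It follows that $w_4\ge1/2$.

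Finally, suppose that $N^-(T)/\log T\to w$ in probability. By monotonicity, $\sigma_u\Gamma$ converges in probability to the ray $W=Sw$. By Lemma~\ref{lem:limit}, $w$ is almost surely a $\kappa$-equilibrium. Fatou's lemma concludes.
\end{proof}

In this example, the optimal unforced strategy explores one arm from time $t$ to time $t^q$, the next arm until time $t^{q^2}$, and so on.

\paragraph{Computational hardness.}
For a finite structure, \eqref{eq:GL} is a linear program. The two new constants instead inherit the hardness of equilibrium selection. Our reduction resembles those of \citet{conitzer2008}.

\begin{proposition}[Hardness]
Fix $\kappa\ge1$. Given a finite structure with rational means and $\mu\in\cD$, it is NP-hard to decide whether $c_\kappa(\mu)=c(\mu)$, and NP-hard to approximate $c_\kappa(\mu)$ within any constant factor. The same holds for $\chor(\mu)$.
\end{proposition}

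\begin{proof}
Take a formula on $n$ variables whose clauses each have three distinct literals. Add the clause $v\vee\bar v$ for every variable $v$. Create one arm with rational gap $\delta<1/(2n)$ for each literal $v$, and one arm with gap $1$ for each clause $\phi$. Let $p\ge6\kappa$ be a perfect square, and use \eqref{eq:matrix} with
\[
g_v(w)=w_v+p\,w_{\bar v},\qquad g_\phi(w)=w_\phi+\sum_{v\in\phi}w_v .
\]
The added clauses impose a cost of at least $\delta$ per variable. Giving weight $1/2$ to every literal is feasible. Hence $c(\mu)=n\delta$.

If the formula is satisfiable, the indicator of the true literals is a $1$-equilibrium of cost $n\delta$. Then $c_\kappa(\mu)=\chor(\mu)=c(\mu)$.

Otherwise, let $w$ be feasible and $\kappa$-orderable. If $v$ and $\bar v$ are both in its support and $\bar v\preceq v$, then $p\,w_{\bar v}\le\kappa$. So every variable has a literal of weight at most $1/6$. Declare one such literal false for each variable. Some clause $\phi$ is then false, and feasibility gives $w_\phi\ge1/2$. Thus $c_\kappa(\mu)\ge\chor(\mu)\ge1/2$.

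The ratio $1/(2n\delta)$ can be made as large as desired. Finally, multiplying all displacements $\lambda^a-\mu$ by $\sqrt2$ makes the means rational and divides the three constants by $2$.
\end{proof}

\section*{Conclusion}

We have determined the optimal regret of unforced strategies on regular Gaussian structures, with and without knowledge of the horizon. Without that knowledge, exploration must follow a fictitious-play trajectory, and the optimal constant is the least cost of a self-similar one. Forcing can be avoided on the unimodal structure because its optimal allocation is an equilibrium of this dynamics. With two modes this already fails, at every fixed confidence level. Extending the results to other reward families, and obtaining explicit finite-time remainders, are left open.

\appendix

\section{Concentration lemma}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
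The first claim is the law of the iterated logarithm. For the second we use peeling, as in \citet{magureanu2014}. Let $Z_a$ be the term of arm $a$ in $Z(t)$, and let $\eta=1/\log t<1$. The interval $[1,t]$ is covered by at most $3\log^2t$ intervals of the form $[x,(1+\eta)x]$. On each of them, the maximal inequality for Gaussian random walks gives
\[
\Prob_\mu\Big(\max_{n\le(1+\eta)x}n|\muhat_a^n-\mu_a|>\sqrt{2xy}\Big)\le2e^{-y/(1+\eta)} .
\]
Hence $\Prob_\mu(Z_a>y)\le me^{-y/(1+\eta)}$ for all $y\ge0$, where $m=6\log^2t$. With $\alpha=(1-\eta)/(1+\eta)$, integration gives
\[
\Esp_\mu[e^{\alpha Z_a}]\le1+m\,\frac{1-\eta}\eta\le6\log^3t .
\]
The variables $Z_a$ are independent, so $\Prob_\mu(Z(t)>y)\le(6\log^3t)^Ke^{-\alpha y}$. For $0\le y\le2\log t$, we have $\alpha y\ge y-2\eta y\ge y-4$.
\end{proof}

\section{Analysis of horizon-aware strategies}\label{app:horizon}

\subsection{The ordering program}

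Let $w=W[1]$ for a $\kappa$-trajectory. This allocation is feasible by (T1). For $a$ in its support, let $x_a$ be the first point where $W_a=w_a$, and order the arms by $x_a$. Then $w^{\preceq a}\le W(x_a)$, and Lemma~\ref{lem:traj} gives
\[
h_a(\mu,w^{\preceq a})\le g_a(W(x_a))\le\kappa S(x_a)\le\kappa .
\]
So $w$ is $\kappa$-orderable, which completes the proof of \eqref{eq:chain}. The costs $g_a$ and $h_a$ are continuous and there are finitely many orders. The constraint set of \eqref{eq:ch} is therefore closed and nonempty. As the gaps of sub-optimal arms are positive, the minimum exists.

\subsection{Lower bound on the regret}

\begin{proof}[Proof of Theorem~\ref{th:lower} for horizon-aware strategies]
Run the strategies for all horizons on the same reward sequences. Take horizons $T_n$ along which the lower limit of $R(\mu,T)/\log T$ is attained. As for \eqref{eq:subseq}, we may assume that, almost surely,
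\[
\liminf_n\frac{\|\mu-\lambda\|^2_{N^-(T_n)}}{2\log T_n}\ge1,\qquad
\frac{F_\eps(T_n)}{\log T_n}\to0,\qquad
\frac{Z(T_n)}{\log T_n}\to0,
\]
for all rational $\eps>0$ and all $\lambda$ in countable dense subsets of the sets $\Lambda_a(\mu)$.

Fix such an outcome, and let $w$ be the limit of $N^-(T_n)/\log T_n$ along a subsequence. Then $w$ is feasible. Fix a rational $\eps>0$. For $a$ in the support of $w$, let $t_a+1$ be the time of the last pull of $a$ that is not $\eps$-forced. For large $n$ it exists, and $t_a\ge1$. After a further extraction, the order $\preceq$ of the times $t_a$ does not depend on $n$. For $b\preceq a$,
\[
N_b(t_a)\ge N_b(t_b)\ge N_b(T_n)-F_\eps(T_n)-1 .
\]
Moreover, by the triangle inequality,
\[
\sqrt{2h_a(\mu,N(t_a))}\le\sqrt{2I_a(t_a)}+z(t_a)\le\sqrt{2(\kappa+\eps)\log T_n}+\sqrt{2Z(T_n)} .
\]
Lemma~\ref{lem:cost}(i) gives $h_a(\mu,w^{\preceq a})\le\kappa+\eps$. One of the finitely many orders works for arbitrarily small $\eps$, so $w$ is $\kappa$-orderable.

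Every finite limit point thus costs at least $\chor(\mu)$. Since the gaps of sub-optimal arms are positive, $\liminf_n\ip{\Delta}{N(T_n)}/\log T_n\ge\chor(\mu)$ almost surely. Fatou's lemma concludes.
\end{proof}

\subsection{Upper bounds on the numbers of sub-optimal and forced pulls}

\begin{proof}[Proof of Theorem~\ref{th:upper} for \OT]
Let $G_T$ be the event that the planning phase is reliable and $Z(T)\le\sqrt{\log T}$. By \eqref{eq:unreliable} and Lemma~\ref{lem:conc}, its complement has probability $o(\log^{-2}T)$. If $Z(T)\le\beta(T)$, then Lemma~\ref{lem:ub} shows that the sub-optimal pulls and the $\eps$-forced pulls number $O(\log^2T)$. The event $Z(T)>\beta(T)$ has probability $o(1/T)$. So the complement of $G_T$ contributes $o(1)$ to both $R(\mu,T)$ and $\Esp_\mu[F_\eps(T)]$.

We now work on $G_T$, where all the estimates are uniform. By \eqref{eq:plan}, $\tilde w$ is bounded and $\ip{\Delta}{\tilde w}\le\chor(\mu)+o(1)$. For large $T$, the ordered phase therefore pulls each arm $a$ exactly $Q_a=\lfloor\tilde w_a\log T\rfloor$ times.

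\emph{Forced pulls.} The planning phase has $O(\sqrt{\log T})$ steps. During it, $I_a(t)=O(\sqrt{\log T})$ whenever $\cD_a\ne\emptyset$, as one sees by fixing any $\lambda\in\cD_a$. When $a$ is pulled in the ordered phase, $N(t)/\log T\le\tilde w^{\preceq a}+o(1)$ coordinatewise. Since $h_a$ is monotone and uniformly continuous on bounded sets,
\[
\frac{h_a(\mu,N(t))}{\log T}\le h_a(\mut,\tilde w^{\preceq a})+o(1)\le\kappa+o(1).
\]
Hence $I_a(t)\le(\kappa+o(1))\log T$. The pulls of the last two phases have index at most $\beta(T)$. For large $T$, the only $\eps$-forced pulls on $G_T$ are thus the planning pulls of arms with $\cD_a=\emptyset$. This proves both claims about $F_\eps(T)$.

\emph{Regret.} In the last phase, $N_\as(t)\ge\log^2T$, and $|N^-(t)|=O(\log T)$ by Lemma~\ref{lem:ub}. If $a\ne\as$ is pulled, then $I_a(t)\le\beta(T)$, and Lemma~\ref{lem:cost}(iii) gives $g_a(N^-(t))\le(1+o(1))\log T$. Since $\tilde w$ is feasible for $\mut$, Lemma~\ref{lem:cost}(ii) and continuity give $g_a(Q)\ge(1-o(1))\log T$. As $N^-(t)\ge Q$, Lemma~\ref{lem:cost}(i) yields $N_a(t)\le Q_a+o(\log T)$. On $G_T$, therefore,
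\[
\ip{\Delta}{N(T)}\le\ip{\Delta}{\tilde w}\log T+o(\log T)\le(\chor(\mu)+o(1))\log T .
\]
This holds for every $\mu\in\cD$, so \OT{} is also consistent.
\end{proof}

\end{document}
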